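# Interactive Decision Making over Convex Classes: Optimal Regret from Metric Entropy Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In classical estimation, metric entropy is enough to bound the minimax risk. In interactive decision making it is not. Foster, Kakade, Qian and Rakhlin (2021) therefore introduced a second quantity, the Decision-Estimation Coefficient (DEC), and proved upper and lower bounds that differ by an entropy factor. We show that for *convex* model classes entropy alone does suffice, up to a sharp threshold, and we find the optimal rate. For convex classes with metric entropy $O(\varepsilon^{-a})$ and arbitrary decisions and observations, we prove:

- For $a<1$, the worst-case minimax regret is $\widetilde\Theta(T^{\alpha(a)})$, where $\alpha(a)=\max\{\frac{1+2a}{2+2a},\frac1{2-a}\}$. At $a=1$ it can already be $T^{1-o(1)}$.
- For $a<1$, the DEC and the eluder dimension obey polynomial bounds automatically. As a result, reinforcement learning with a convex Bellman-complete class needs no rank or coverage assumption.

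The rate is polynomially better than what the DEC upper bounds give, even with the optimal bound on the DEC. The proof rests on a singular value decomposition for arbitrary convex function classes and on an experimental design that chains over decisions and models together. A converse for symmetric convex bandit classes shows that regret $T^{1/2+o(1)}$ is achievable exactly when the entropy is $\varepsilon^{-o(1)}$.

## 1 Introduction

A statistician who knows only the covering numbers of a model class can write down a rate of convergence (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999). No such theorem holds for general bandit or reinforcement learning problems. Finding one good arm among $n$ is a problem with entropy $\log n$ and sample complexity $n$. Interactive learning has therefore relied on a second assumption that controls exploration, such as low eluder dimension (Russo and Van Roy, 2013) or low Bellman rank (Jiang et al., 2017).

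Foster, Kakade, Qian and Rakhlin (2021), henceforth FKQR, identified a version of this assumption that is also necessary. Their learnability theorem concerns convex classes with polynomial entropy. It says that such a class admits regret $T^{1-\Omega(1)}$ when its DEC decays polynomially, and not otherwise. This leaves two questions.

1. *Are the two complexities independent?* Taking the convex hull of the one-good-arm problem raises its entropy to $n$ at scale $1/n$. Convexity may therefore force a hard exploration problem to show up in the covering numbers.
2. *How do they combine?* The upper bounds of FKQR multiply the DEC by an entropy, and their lower bounds omit the entropy. When the entropy is polynomial, the two bounds have different exponents.

We answer the first question exactly, and the second in the worst case over classes of a given entropy.

### 1.1 Framework

We use the Decision Making with Structured Observations framework of FKQR. A model $M$ maps each decision $\pi\in\Pi$ to a distribution over a reward in $[0,1]$ and an observation. Its mean reward is $f^M(\pi)$. The learner knows a class $\mathcal M$ containing the true model $M^\star$. In each round $t=1,\dots,T$ it selects $\pi^t$ and sees an independent draw from $M^\star(\pi^t)$. With $f^\star=f^{M^\star}$, the regret is

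$$\mathbf{Reg}=\sum_{t=1}^T\Big(\sup_\pi f^\star(\pi)-f^\star(\pi^t)\Big).$$

We write $\mathfrak M(\mathcal M,T)$ for the minimax expected regret.

Let $\mathcal F$ be the convex hull of $\{f^M:M\in\mathcal M\}$, and let $N(\mathcal F,u)$ be its covering number in the supremum norm. Our upper bounds use one assumption.

**Assumption 1.1.** There are $a,A>0$ such that $\log N(\mathcal F,u)\le (A/u)^a$ for all $u>0$.

Differences of mean rewards are bounded by Hellinger distances. The assumption thus holds for every convex $\mathcal M$ whose Hellinger entropy, in the sense of FKQR, is at most $(A/u)^a$. The decision space is an arbitrary set.

### 1.2 Contributions

For $a\in(0,1)$, define

$$\beta(a)=\max\Big\{2a,\ \frac{a}{1-a}\Big\},\qquad \alpha(a)=\frac{1+\beta(a)}{2+\beta(a)}.$$

- **The optimal rate.** We give matching lower and upper bounds (Theorems 3.1 and 3.2). Up to logarithmic factors, the worst case is as follows.

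| Entropy exponent | Worst-case regret | Hardest instance |
|---|---|---|
| $0<a\le 1/2$ | $T^{(1+2a)/(2+2a)}$ | linear bandit on a cube |
| $1/2\le a<1$ | $T^{1/(2-a)}$ | one good arm among many |
| $a\ge1$ | $T$ | one good arm among many |

- **Entropy controls exploration.** For $a<1$, the DEC is $\widetilde O(\gamma^{-(1-a)})$ and the eluder dimension is $\widetilde O(\Delta^{-a/(1-a)})$ (Theorem 3.3). This gives reinforcement learning guarantees with no assumption on exploration (Corollary 5.1).

- **A structure theorem.** A convex class has a singular value decomposition in which *both* families of features have polylogarithmic Gaussian width (Theorem 4.1).

- **A converse.** For symmetric convex bandit classes, regret $T^{1-\Omega(1)}$ forces polynomial entropy (Theorem 3.4).

### 1.3 Organization

Section 2 fixes notation. Section 3 states the main results, and Section 4 presents the two tools behind them. Section 5 treats reinforcement learning. Sections 6 and 7 cover related work and open problems. Full proofs are in the appendix.

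## 2 Preliminaries

**Entropy and width.** For a set $K$ of functions and a real number $k>0$, let $e_k(K)=\inf\{u:\log N(K,u)\le k\}$. The set $K=\mathcal F-\mathcal F$ is convex and symmetric, and Assumption 1.1 gives

$$e_k(K)\le 2A\,(2/k)^{1/a}.\tag{1}$$

We write $|\cdot|$ for the Euclidean norm, $\|v\|_G^2=v^\top Gv$, and $g$ for a standard Gaussian vector. The Gaussian width of $S\subseteq\mathbb R^n$ is $w(S)=(\mathbb E\sup_{x\in S}\langle g,x\rangle^2)^{1/2}$. Every $x\in S$ has $|x|\le w(S)$.

**The DEC.** For a reference model $\overline M$ with rewards in $[0,1]$, set

$$\mathsf{dec}^{\rm Sq}_\gamma(\mathcal M,\overline M)=\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p}\Big[\sup f^M-f^M(\pi)-\gamma\big(f^M(\pi)-f^{\overline M}(\pi)\big)^2\Big].$$

This is an upper bound on the Hellinger version $\mathsf{dec}_\gamma(\mathcal M,\overline M)$.

**Eluder dimension.** Let $\mathfrak e(K,\Delta)$ be the largest $N$ for which there are $\Delta'\ge\Delta$, points $z_1,\dots,z_N$ and functions $h_1,\dots,h_N\in K$ with $|h_i(z_i)|>\Delta'$ and $\sum_{j<i}h_i(z_j)^2\le\Delta'^2$ for all $i$.

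**Further notation.** The constant $C$ may depend on $a$ and $A$, and may change between lines. The notation $\widetilde O$ also hides powers of logarithms, whose degree may depend on $a$. Nothing depends on $\Pi$ or on the observation space.

## 3 A Theory of Regret for Convex Classes

### 3.1 Lower Bound: Two Obstructions

**Theorem 3.1 (Main lower bound).** For each $a\in(0,1]$ there is a convex class of Bernoulli bandits, with Hellinger entropy $O(u^{-a})$, that satisfies Assumption 1.1 and has the following property. For all large $T$, any algorithm that recommends a decision after $T$ rounds has, on some model in the class, expected suboptimality

$$\Omega(T^{\alpha(a)-1})\ \text{ if } a<1,\qquad\qquad \Omega(1/\log^3T)\ \text{ if } a=1.$$

Consequently $\mathfrak M(\mathcal M,T)$ is $\Omega(T^{\alpha(a)})$ or $\Omega(T/\log^3T)$, respectively.

Two examples explain the exponent.

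**Example 3.1 (Cubes).** A linear bandit on $\{\pm1\}^n$ with rewards of amplitude $\varepsilon$ has entropy about $n$ at scale $\varepsilon$. The assumption allows $n=\varepsilon^{-a}$. Learning takes $n^2/\varepsilon^2=\varepsilon^{-2-2a}$ rounds.

**Example 3.2 (Needles).** The convex hull of $n$ spikes of height $\varepsilon$ has entropy about $n$ at scale $\varepsilon/n$. The assumption allows $n=(n/\varepsilon)^a$. Learning takes $n/\varepsilon^2=\varepsilon^{-2-a/(1-a)}$ rounds.

### 3.2 Upper Bound: There Are No Other Obstructions

**Theorem 3.2 (Main upper bound).** If $\mathcal M$ satisfies Assumption 1.1 with $a<1$, then

$$\mathfrak M(\mathcal M,T)=\widetilde O\big(T^{\alpha(a)}\big).$$

**Proof sketch.** We design an experiment that estimates $f^\star$ to uniform accuracy $\varepsilon$ from $\widetilde O(\varepsilon^{-2-\beta(a)})$ rewards. Assumption 1.1 survives the removal of decisions, so phased elimination turns this into a regret bound.

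To build the experiment, we write each $h\in\mathcal F-\mathcal F$ as

$$h(\pi)\approx\sum_i\sigma_i\,\theta_i(h)\,\psi_i(\pi),\qquad \sigma_i\lesssim i^{1-1/a},$$

where both $\{\theta(h)\}$ and $\{\psi(\pi)\}$ have small Gaussian width. By Sudakov's inequality, each of these two sets splits into $e^k$ cells of diameter about $k^{-1/2}$.

Now compare two decisions in the same cell, with $\theta$ also confined to a cell. Up to a term that we can compute, the coordinates beyond the $m$-th then contribute only $\sigma_m/k$. Each side supplies one factor of $k^{-1/2}$. The comparison is therefore a linear problem of dimension $m_k=(k\varepsilon)^{-a/(1-a)}$.

Making $e^{O(k)}$ such comparisons reliably costs $m_k\min\{k,m_k\}/\varepsilon^2$ samples. We chain over dyadic $k$. The cost is largest either at $k=1$ or at $k=\varepsilon^{-a}$, and these are the needles and the cubes.

### 3.3 Learnability

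**Theorem 3.3.** Under Assumption 1.1 with $a<1$, for all $\Delta\in(0,1)$, $\gamma\ge e$ and reference models $\overline M$,

$$\mathfrak e(\mathcal F-\mathcal F,\Delta)=\widetilde O\big(\Delta^{-a/(1-a)}\big),\qquad \mathsf{dec}^{\rm Sq}_\gamma(\mathcal M,\overline M)=\widetilde O\big(\gamma^{-(1-a)}\big).$$

The needles in Example 3.2 attain both exponents.

FKQR measure estimation complexity by $\mathsf{est}(\mathcal M,T)=\inf_u\{\log\mathcal N(\mathcal M,u)+u^2T\}$, where $\mathcal N$ is the Hellinger covering number. Their learnability theorem assumes that $\mathcal M$ is convex and that this quantity grows like $T^q$ with $q<1$.

A bound $\mathsf{est}(\mathcal M,T)=O(T^q)$ yields covers of radius $O(T^{-(1-q)/2})$ and log-size $O(T^q)$. It therefore implies Assumption 1.1 with $a=2q/(1-q)$. Conversely, Hellinger entropy $O(1/u)$ gives $q=1/3$. Theorems 3.1–3.3 thus yield the following.

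**Corollary 3.1.** If $q<1/3$, every convex class with $\mathsf{est}(\mathcal M,T)=O(T^q)$ has a polynomially decaying DEC and regret $T^{1-\Omega(1)}$. For $q=1/3$ there is a convex class with regret $T^{1-o(1)}$.

Small entropy is not necessary in general. For instance, increasing functions on $[0,1]$ are trivial to maximize and have infinite entropy. Under symmetry, however, the implication can be reversed. Call $\mathcal M$ a *symmetric convex bandit* if there are no observations, rewards are Bernoulli, and the mean rewards form a set $\frac12+K_0$ with $K_0=-K_0\subseteq[-\frac14,\frac14]^\Pi$ convex. After rescaling, this covers the unit ball of any norm that dominates the supremum norm.

**Theorem 3.4.** If a symmetric convex bandit has $\mathfrak M(\mathcal M,T)=O(T^\alpha)$ for some $\alpha\in[\frac12,1)$, then

$$\log N(\mathcal F,\varepsilon)=O\Big(\varepsilon^{-\frac{2\alpha-1}{2(1-\alpha)^2}}\log(1/\varepsilon)\Big).$$

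Letting $a\to0$ in Theorem 3.2 and $\alpha\to\frac12$ in Theorem 3.4 gives a characterization that holds class by class.

**Corollary 3.2.** A symmetric convex bandit has regret at most $T^{1/2+o(1)}$ if and only if $\log N(\mathcal F,\varepsilon)\le\varepsilon^{-o(1)}$.

### 3.4 Discussion

**Comparison with the DEC bounds.** Theorem 3.6 of FKQR bounds the regret of a convex class by $O(T\,\mathsf{dec}_\gamma+\gamma\log N(\mathcal F,\varepsilon)+\varepsilon T)$. Inserting Theorem 3.3 gives our rate with $\beta(a)$ replaced by $a+\frac a{1-a}$. This is strictly larger for every $a\in(0,1)$. At $a=\frac12$ it gives $T^{5/7}$, while the truth is $T^{2/3}$.

The DEC alone corresponds to replacing $\beta(a)$ by $\frac a{1-a}$. So, in the worst case, estimation is free when $a\ge\frac12$. When $a<\frac12$ it has a polynomial price, but one smaller than the entropy.

**In what sense the rate is sharp.** The exponent $\alpha(a)$ is the best that holds for all classes of entropy exponent $a$. Particular classes can be easier.

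## 4 General Toolkit

### 4.1 A Singular Value Decomposition for Convex Classes

**Theorem 4.1.** Let $K$ be a symmetric convex set of functions on a set $Z$.

(i) Suppose that $K$ is compact in the supremum norm and spans a space of dimension $n$. Then there are maps $\theta:K\to\mathbb R^n$ and $\psi:Z\to\mathbb R^n$ and numbers $\sigma_i\ge0$ such that, for a universal constant $C$,

$$h(z)=\sum_{i=1}^n\sigma_i\theta_i(h)\psi_i(z),\qquad \sigma_i\le C\,i\,e_i(K),\qquad w(\theta(K)),\ w(\psi(Z))\le C\log^2(n+1).$$

(ii) Suppose instead that $K$ satisfies (1) with $a<1$, and let $\eta\in(0,\frac12)$. Then such a representation holds up to uniform error $\eta$, with

$$\sigma_i\le C(i^{1-1/a}+\eta),\qquad w(\theta(K)),\ w(\psi(Z))\le C\log^2(1/\eta).$$

Moreover $\psi(Z)$ is finite, and $n$ and $\log|\psi(Z)|$ are at most $(1/\eta)^C$.

Gaussian width dominates the Euclidean norm. Part (ii) therefore places $K$, up to error $\eta$, inside a small ball of a reproducing kernel Hilbert space with decaying spectrum. That consequence is all that Theorem 3.3 needs. The optimal regret uses the widths themselves.

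### 4.2 Uniform Estimation by Two-Sided Chaining

**Theorem 4.2.** Let $\mathcal F\subseteq[0,1]^Z$ be convex and satisfy Assumption 1.1 with $a<1$. Suppose that a query at $z$ returns an independent value in $[0,1]$ with mean $f^\star(z)$, where $f^\star\in\mathcal F$. For all $\varepsilon,\delta\in(0,\frac12)$ there is a fixed list of

$$\widetilde O\big(\varepsilon^{-2-\beta(a)}\big)\cdot\log(1/\delta)$$

queries and an estimator $\hat f\in\mathcal F$ such that $\|\hat f-f^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

## 5 Application to Reinforcement Learning

Consider an episodic MDP with horizon $H$, arbitrary state and action spaces, a fixed initial state, and deterministic nonnegative rewards that sum to at most $1$. We assume that maxima over actions are attained. Let $\mathcal T_h$ be the Bellman optimality operator at step $h$. The learner has classes $\mathcal F_1,\dots,\mathcal F_H$ of $[0,1]$-valued functions of the state and action, and $\mathcal F_{H+1}=\{0\}$. The classes are *complete* if $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$. Completeness implies that $Q^\star_h\in\mathcal F_h$.

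**Corollary 5.1.** Suppose that the classes are complete and convex, and that each satisfies Assumption 1.1 with $a<1$.

1. With online access, an $\varepsilon$-optimal policy can be found with probability at least $\frac12$ in $(H/\varepsilon)^{O(1/(1-a))}$ episodes, up to a constant factor.
2. With a generative model, $\widetilde O\big(H(H/\varepsilon)^{2+\beta(a)}\big)\log(1/\delta)$ queries suffice with probability $1-\delta$. The exponent of $\varepsilon$ is optimal.

For $a=1$, no bound polynomial in $1/\varepsilon$ holds in either access model, even when $H=2$.

**Contextual problems.** Theorem 8.1 of FKQR bounds the regret under adversarial contexts by $T\,\mathsf{dec}^{\rm Sq}_\gamma+\gamma\,\mathbf{Est}$. Here the DEC is taken at the worst context, and $\mathbf{Est}$ is the cumulative squared error of an online regression oracle. If Assumption 1.1 holds at each context with the same $a<1$ and $A$, Theorem 3.3 gives regret $\widetilde O(T^{1/(2-a)}\mathbf{Est}^{(1-a)/(2-a)})$.

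## 6 Additional Related Work

**The estimation gap.** Foster, Golowich and Han (2023) removed the other gaps in FKQR by constraining the DEC. Chen et al. (2024) introduced the fractional covering number and characterized convex bandits up to a square. Chen and Rakhlin (2025) and Liu, Wei and Zimmert (2025) shrink the estimation term by aggregating models. These upper bounds still multiply a DEC by an entropy, and they take the DEC as an input. More recently, Xu (2026) develops a Bellman-type information complexity, and arXiv:2612.44285 studies the gap for offline bandits with a fixed behavior policy.

**Approximation theory.** The closest earlier results concern noiseless recovery. Volume arguments relating entropy to widths go back to Mityagin and Henkin (1963), and Li and Siegel (2024) use them to analyze greedy algorithms. Ullrich (2025) proves that, for convex classes, the error of uniform recovery from $n$ exact function values is at most $n+1$ times the $n$-th entropy number. The threshold $a=1$ and the exponent $a/(1-a)$ are thus already visible without noise. To our knowledge, the optimal rate under noise, its change of form at $a=\frac12$, and the consequences for regret and reinforcement learning are new.

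**Techniques.** Theorem 4.1 is a weighted version of the determinant argument of Lewis (1979), combined with the $\ell$-norm duality of Figiel and Tomczak-Jaegermann (1979) and Pisier. It is close in spirit to Pisier's regular ellipsoids (see Pisier, 1989).

Our estimator selects any function that passes a list of linear tests, like the polyhedral estimator of Juditsky and Nemirovski (2020). Designs on differences of arms and Gaussian widths appear in Katz-Samuels et al. (2020). Greedy maximum-variance designs are standard for kernel bandits (Vakili et al., 2021). Huang et al. (2021) relate eluder dimension to log-determinants.

The two hard instances are classical (Auer et al., 2002; Dani, Hayes and Kakade, 2008). Theorem 3.4 adapts Grothendieck's (1954) proof that a subspace of $L^\infty$ that is closed in $L^2$ has finite dimension.

## 7 Discussion

For convex classes with entropy exponent below one, the assumption that suffices for supervised learning also suffices for exploration. Several questions remain.

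- *Computation.* Our procedures enumerate nets, and we make no claim of efficiency.
- *Online reinforcement learning.* Corollary 5.1 locates the threshold, but not the optimal online exponent.
- *Beyond the threshold.* For $a\ge1$ a second parameter is needed. The optimal rate as a joint function of the entropy and the DEC is open.

## Appendix A: Technical Tools

For a normed space $E$ and a linear map $U:\mathbb R^n\to E$, let $\ell(U)=(\mathbb E\|Ug\|_E^2)^{1/2}$. The next two facts are in Pisier (1989, Chapters 2, 3 and 5). Their constants are universal.

**Fact A.1 (Sudakov; Pajor and Tomczak-Jaegermann).** Let $k>0$.

(i) Any $S\subseteq\mathbb R^n$ is covered by at most $e^k$ Euclidean balls of radius $Cw(S)/\sqrt k$ centered in $S$.

(ii) For any seminorm $\|\cdot\|$ on $\mathbb R^n$, the Euclidean unit ball is covered by at most $e^k$ balls of $\|\cdot\|$-radius $C(\mathbb E\|g\|^2)^{1/2}/\sqrt k$.

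**Fact A.2 (Figiel and Tomczak-Jaegermann; Pisier).** Let $\dim E=n$. If $V:E\to\mathbb R^n$ satisfies $\operatorname{tr}(VU)\le\ell(U)$ for all $U:\mathbb R^n\to E$, then its adjoint $V^*:\mathbb R^n\to E^*$ satisfies $\ell(V^*)\le C\log(n+1)$.

**Lemma A.1.** Let $D\subset\mathbb R^n$ be finite and let $m\ge1$. Suppose that each $v\in D$ has $|v|\le B$, and that its coordinates beyond the $m$-th have norm at most $\tau$.

(i) Let $x_1,\dots,x_N\in D$, $\lambda>0$ and $G_t=\lambda I+\sum_{s\le t}x_sx_s^\top$. Then

$$\sum_{t=1}^N\log\big(1+\|x_t\|^2_{G_{t-1}^{-1}}\big)\le m\log(1+NB^2/\lambda)+N\tau^2/\lambda.$$

(ii) Let $d=m+m\log(1+mB^2/\tau^2)$, $N\ge d$ and $\lambda=N\tau^2/m$. There are $x_1,\dots,x_N\in D$ such that, with $G=G_N$, $q_t(v)=x_t^\top G^{-1}v$ and $R=\lambda G^{-1}$, every $v\in D$ satisfies

$$v=\sum_tq_t(v)x_t+Rv,\qquad \sum_tq_t(v)^2\le\|v\|^2_{G^{-1}}\le\frac{2d}N,\qquad |Rv|\le\tau\sqrt{2d/m}.$$

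**Proof.** (i) The sum equals $\log\det(G_N/\lambda)$. The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Bound the leading $m\times m$ block using its largest eigenvalue. Bound the other block using $\log\det(I+X)\le\operatorname{tr}X$.

(ii) Let $x_t$ maximize $\|v\|_{G_{t-1}^{-1}}$ over $D$. Then $\|v\|_{G^{-1}}\le\|x_t\|_{G_{t-1}^{-1}}$ for every $t$ and every $v\in D$. Part (i) gives $N\log(1+\|v\|_{G^{-1}}^2)\le d$, so $\|v\|^2_{G^{-1}}\le e^{d/N}-1\le2d/N$. The first identity is $v=GG^{-1}v$. The remaining bounds follow from $\sum_tx_tx_t^\top\preceq G$ and $R^2\preceq\lambda G^{-1}$. ∎

## Appendix B: Proofs from Section 4

### B.1 Proof of Theorem 4.1(i)

Let $X$ be the span of $K$, normed so that $K$ is the unit ball. Let $Y$ be the same vector space with the supremum norm, and let $B_Y$ be its unit ball. Put $\omega_i=1/i$ for $i\le n$, $\omega_{n+1}=0$, $\Omega=\operatorname{diag}(\omega_i)$ and $H_n=\sum_i\omega_i$.

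For an $n\times n$ matrix $P$ with singular values $s_1(P)\ge\dots\ge s_n(P)$, define

$$\Phi(P)=\sum_i\omega_i\log s_i(P)=\sum_k(\omega_k-\omega_{k+1})\log\prod_{i\le k}s_i(P).$$

Choose $U:\mathbb R^n\to X$ and $W:Y\to\mathbb R^n$ to maximize $\Phi(WU)$ subject to $\ell(U)\le1$ and $\ell(W^*)\le1$. A maximizer exists because $e^\Phi$ is continuous and the constraint set is compact. Both maps are invertible. Rotations of $\mathbb R^n$ preserve $\ell$ and $\Phi$, so we may assume that $WU=S=\operatorname{diag}(s_1,\dots,s_n)$ with $s_1\ge\dots\ge s_n>0$.

**Optimality conditions.** The product of the top $k$ singular values of a matrix is at least the absolute value of its leading $k\times k$ minor. Since $S$ is diagonal, for any matrix $E$ and small $t>0$,

$$\Phi\big(S(I+tE)\big)\ge\Phi(S)+t\sum_k(\omega_k-\omega_{k+1})\sum_{i\le k}E_{ii}-O(t^2)=\Phi(S)+t\operatorname{tr}(\Omega E)-O(t^2).$$

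On the other hand, $\Phi(cP)=\Phi(P)+H_n\log c$ for $c>0$, and $\ell(U+tUE)\le1+t\ell(UE)$. Maximality therefore gives

$$\Phi\big(S(I+tE)\big)\le\Phi(S)+tH_n\,\ell(UE).$$

Hence $\operatorname{tr}(\Omega U^{-1}\cdot UE)\le H_n\ell(UE)$ for all $E$. Every linear map from $\mathbb R^n$ to $X$ has the form $UE$. By Fact A.2, the map $\theta=\Omega U^{-1}$ satisfies

$$w(\theta(K))=\ell(\theta^*)\le CH_n\log(n+1).$$

Apply the same argument to $W^*:\mathbb R^n\to Y^*$. It gives $\operatorname{tr}(\Omega E)\le H_n\ell(W^*E)$ for all $E$. Fact A.2, applied to $\Omega(W^*)^{-1}$, then shows that $W^{-1}\Omega:\mathbb R^n\to Y$ has $\ell(W^{-1}\Omega)\le CH_n\log(n+1)$.

Define $\psi(z)$ by $\langle v,\psi(z)\rangle=(W^{-1}\Omega v)(z)$. Then $w(\psi(Z))=\ell(W^{-1}\Omega)$. The identity

$$h=W^{-1}SU^{-1}h=(W^{-1}\Omega)(\Omega^{-1}S\,\Omega^{-1})\,\theta(h)$$

is the desired representation, with $\sigma_i=i^2s_i$.

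**Singular values.** Fix $k\le n$, and let $B_2$ be the Euclidean unit ball. We use three covers, each of size at most $e^k$.

- By Fact A.1(ii), $UB_2$ is covered by translates of $(C/\sqrt k)K$.
- After moving the centers into $K$, the set $K$ is covered by translates of $3e_k(K)B_Y$.
- Since $w(WB_Y)=\ell(W^*)\le1$, Fact A.1(i) shows that $WB_Y$ is covered by translates of $(C/\sqrt k)B_2$.

Composing them covers $SB_2$ by at most $e^{3k}$ Euclidean balls of radius $r=Ce_k(K)/k$. The projection of $SB_2$ on the first $k$ coordinates contains a ball of radius $s_k$. Comparing $k$-dimensional volumes gives $s_k\le e^3r$. Thus $\sigma_k\le Ck\,e_k(K)$. ∎

### B.2 Proof of Theorem 4.1(ii)

A net of $K$ has exponentially large dimension, so one application of part (i) gives only polynomial widths. We truncate and apply it again. It suffices to obtain error $3\eta$.

**First application.** Let $K_1\subseteq K$ be the symmetric convex hull of an $\eta$-net of $K$. Its dimension is at most $\exp(C\eta^{-a})$, and it satisfies (1). Part (i) represents $K_1$ with weights $\sigma'_i\le Ci^{1-1/a}$ and features $\theta',\psi'$ of width at most $L'=C\eta^{-2a}$.

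Since $a<1$, there is $n\le(1/\eta)^C$ such that $\sigma'_i\le\eta/L'^2$ for all $i>n$. For $h\in K_1$, write $h=Ph+Qh$, where $Ph$ consists of the first $n$ terms. Cauchy–Schwarz gives $\|Qh\|_\infty\le\eta$.

**Entropy of the truncation.** Cover $\theta'(K_1)$ by $e^k$ Euclidean balls of radius $CL'/\sqrt k$. Multiplying by the tail weights shrinks these balls by a factor $\eta/L'^2$. Then apply Fact A.1(ii) to each ball, with the seminorm $\sup_z|\langle\cdot,\psi'(z)\rangle|$. This gives

$$e_{2k}(QK_1)\le\frac{CL'}{\sqrt k}\cdot\frac{\eta}{L'^2}\cdot\frac{CL'}{\sqrt k}\le\frac{C\eta}k.$$

Since $PK_1\subseteq K_1-QK_1$, we obtain $e_{3k}(PK_1)\le C(k^{-1/a}+\eta/k)$ for all $k>0$.

**Second application.** The map $\theta'$ from part (i) is linear. Hence $PK_1$ is compact, symmetric and convex, with dimension at most $n$. Part (i) represents it with $\sigma_i\le C(i^{1-1/a}+\eta)$ and widths at most $L=C\log^2(1/\eta)$.

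Each $h\in K$ lies within $2\eta$ of an element of $PK_1$. Assign to $h$ the vector $\theta$ of that element. Finally, take an $\eta/(CL)$-net of $\psi(Z)$ consisting of points of $\psi(Z)$, and round each $\psi(z)$ to this net. This adds error at most $\eta$ and does not increase the width. The net has log-size at most $n\log(CL^2/\eta)$. ∎

### B.3 Proof of Theorem 4.2

We may assume that $\varepsilon$ is smaller than a constant depending on $a$ and $A$. We prove an error bound of $\widetilde O(\varepsilon)$; rescaling $\varepsilon$ then gives the theorem.

Apply Theorem 4.1(ii) to $K=\mathcal F-\mathcal F$ with $\eta=\varepsilon^{1+1/(1-a)}$. Let $L=C\log^2(1/\varepsilon)$ bound both widths, and put $\phi(z)=(\sigma_i\psi_i(z))_i$. Then

$$|h(z)-\langle\theta(h),\phi(z)\rangle|\le\eta\qquad\text{for all }h\in K,\ z\in Z.\tag{2}$$

Add a dummy point $z_\varnothing$ at which $\psi$, all functions and all responses are zero. Let $Z^\circ$ consist of $z_\varnothing$ and one point for each value of $\psi$. Choose $J=O(\log(1/\varepsilon))$ with $J\ge1$ and $\log|Z^\circ|\le2^J$.

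**Cells.** For $0\le j<J$, let $\rho_j=CL2^{-j/2}$. Fact A.1(i) provides:

- a partition of $Z^\circ$ into at most $\exp(2^j)$ *level-$j$ cells*, on each of which $\psi$ has diameter at most $\rho_j$;
- a set $\Theta_j$ of at most $\exp(2^j)$ vectors of norm at most $L$, such that each $\theta(h)$ is within $\rho_j$ of some $\bar\theta_j(h)\in\Theta_j$.

At level $0$ we use a single cell and $\Theta_0=\{0\}$.

**Design.** Let

$$D_j=\{\phi(z)-\phi(z'):z,z'\text{ lie in the same level-}j\text{ cell}\}.$$

Let $m_j\ge1$ be the least integer such that $\sigma_i\rho_j^2\le\varepsilon$ for all $i>m_j$. We have $C\eta\rho_0^2\le\varepsilon/2$, so

$$m_j=\widetilde O\big(1+(2^j\varepsilon)^{-a/(1-a)}\big).\tag{3}$$

The set $D_j$ satisfies the hypothesis of Lemma A.1 with $m=m_j$, $\tau=\varepsilon/\rho_j$ and $B=C\rho_j$. Let $d_j=O(m_j\log(1/\varepsilon))$ be the resulting value of $d$. By (3) and the choice of $\eta$,

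$$2\eta\sqrt{2d_j}\le\varepsilon.\tag{4}$$

Put $k_j=C(2^j+\log(1/\varepsilon))$ and

$$N_j=\Big\lceil C\,d_j\min\{k_j,d_j\}\,\varepsilon^{-2}\log(2J/\delta)\Big\rceil.$$

Lemma A.1(ii) provides vectors $x_{jt}=\phi(z_{jt})-\phi(z'_{jt})$ for $t\le N_j$, together with $G_j$, $q_{jt}$ and $R_j$. Query both $z_{jt}$ and $z'_{jt}$, and let $y_{jt}$ be the difference of the two responses. For a function $f$, write $f[j,t]=f(z_{jt})-f(z'_{jt})$.

**Number of queries.** The total is

$$\widetilde O\Big(\varepsilon^{-2}\max_jm_j\min\{2^j,m_j\}\Big)\log(1/\delta).$$

If $2^j\ge\varepsilon^{-a}$, then (3) gives $m_j^2=\widetilde O(\varepsilon^{-2a})$. Otherwise, note that $k\mapsto k(k\varepsilon)^{-a/(1-a)}$ is monotone on $[1,\varepsilon^{-a}]$, with endpoint values $\varepsilon^{-a/(1-a)}$ and $\varepsilon^{-2a}$. Hence $2^jm_j=\widetilde O(\varepsilon^{-\beta(a)})$. This is the claimed count.

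**Representatives.** For each $\bar\theta\in\Theta_j$, split every level-$j$ cell into pieces according to the value of

$$\big\lfloor\langle\bar\theta,R_j\phi(z)\rangle/\varepsilon\big\rfloor,$$

and choose a representative in each piece. Since $R_j$ is a contraction, each cell splits into at most $CL^2/\varepsilon$ pieces.

Let $Z_j$ be the set of all level-$j$ representatives, over all $\bar\theta\in\Theta_j$. Level $0$ has a single piece, and we take $Z_0=\{z_\varnothing\}$. Put $Z_J=Z^\circ$. Define

$$\mathcal V_j=\{\phi(z)-\phi(z'):z\in Z_{j+1}\text{ and }z'\in Z_j\text{ lie in the same level-}j\text{ cell}\}\subseteq D_j.$$

Counting gives $1+\log|\mathcal V_j|\le k_j$, provided that the constant in $k_j$ is large enough.

**Estimator.** For $v\in\mathcal V_j$, let

$$T_{j,v}(f)=\sum_tq_{jt}(v)\,\big(y_{jt}-f[j,t]\big).$$

Fix a finite $\eta$-net of $\mathcal F$ consisting of elements of $\mathcal F$. Let $\hat f$ be its first element with $|T_{j,v}(\hat f)|\le2\varepsilon$ for all $j$ and all $v\in\mathcal V_j$. If there is none, let $\hat f$ be any element.

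**The truth passes the tests.** The variables $\xi_{jt}=y_{jt}-f^\star[j,t]$ are independent and centered, and each lies in an interval of length $2$. Fix $j$. We bound $\max_v|T_{j,v}(f^\star)|$ in two ways.

First, $\sum_tq_{jt}(v)^2\le2d_j/N_j$. Hoeffding's inequality and a union bound give, with probability at least $1-\delta/J$,

$$\max_{v\in\mathcal V_j}|T_{j,v}(f^\star)|\le C\sqrt{d_jk_j\log(2J/\delta)/N_j}.$$

Second, $|T_{j,v}(f^\star)|\le\sqrt{2d_j/N_j}\,\big\|\sum_t\xi_{jt}x_{jt}\big\|_{G_j^{-1}}$. Since $\sum_t\|x_{jt}\|^2_{G_j^{-1}}\le2d_j$, the last norm has mean at most $\sqrt{2d_j}$. By the bounded differences inequality, it exceeds its mean by more than $\sqrt{4d_j\log(J/\delta)}$ with probability at most $\delta/J$. This gives the same bound with $k_j$ replaced by $d_j$.

Use the better bound at each level. By the choice of $N_j$, with probability at least $1-\delta$ we have $|T_{j,v}(f^\star)|\le\varepsilon$ for all $j$ and $v$. We work on this event.

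Cauchy–Schwarz gives $\sum_t|q_{jt}(v)|\le\sqrt{2d_j}$. By (4), the net element nearest to $f^\star$ passes all the tests, and hence so does $\hat f$. Put $h=\hat f-f^\star\in K$ and $\theta=\theta(h)$. Then $|\sum_tq_{jt}(v)h[j,t]|\le3\varepsilon$. Using (2) and (4),

$$|\langle\theta,v-R_jv\rangle|=\Big|\sum_tq_{jt}(v)\langle\theta,x_{jt}\rangle\Big|\le4\varepsilon\qquad\text{for all }j\text{ and }v\in\mathcal V_j.\tag{5}$$

**Chaining.** Fix $z\in Z$, and choose $z_J\in Z^\circ$ with $\psi(z_J)=\psi(z)$. For $j=J-1,\dots,0$, let $z_j$ be the representative of the level-$j$ piece that contains $z_{j+1}$, in the splitting associated with $\bar\theta_j=\bar\theta_j(h)$. Then $v_j=\phi(z_{j+1})-\phi(z_j)$ lies in $\mathcal V_j$, and $\phi(z)=\sum_jv_j$. Decompose

$$\langle\theta,v_j\rangle=\langle\theta,v_j-R_jv_j\rangle+\langle\bar\theta_j,R_jv_j\rangle+\langle\theta-\bar\theta_j,R_jv_j\rangle.$$

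We bound the three terms in absolute value.

- The first is at most $4\varepsilon$ by (5).
- The second is at most $\varepsilon$, because $z_j$ and $z_{j+1}$ lie in the same piece.
- By Lemma A.1(ii), the third is at most $\rho_j\cdot(\varepsilon/\rho_j)\sqrt{2d_j/m_j}=O(\varepsilon\sqrt{\log(1/\varepsilon)})$.

Summing over $j$ and using (2) gives $|h(z)|=O(\varepsilon\log^{3/2}(1/\varepsilon))$. ∎

## Appendix C: Proofs from Section 3

We repeatedly use the bound

$$D_{\rm KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\tfrac{16}3(p-p')^2\qquad\text{for }p,p'\in[\tfrac14,\tfrac34],\tag{6}$$

together with the chain rule and Pinsker's inequality.

### C.1 Proof of Theorem 3.1

**The class.** Let $a<1$. For $n=2,4,8,\dots$, put $u_n=n^{-1/a}/4$. The decision space is a disjoint union of two blocks for each $n$.

- The *needle block* has $n$ arms and carries the functions $x\in\mathbb R^n$ with $\|x\|_1\le nu_n$.
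- The *cube block* has arms $\pi\in\{\pm1\}^n$ and carries the functions $\langle x,\pi\rangle$ with $\|x\|_\infty\le u_n/n$.

A model chooses one function on each block, adds $\frac12$, and emits Bernoulli rewards. The class is convex, and all means lie in $[\frac14,\frac34]$.

**Entropy.** Fix $u>0$ and let $s_n=u/u_n$. Round the coordinates of $x$ toward zero, to multiples of $u$ on needle blocks and of $u/n$ on cube blocks. This stays in the class and changes each mean by at most $u$.

A cube block then has at most $(1+2/s_n)^n$ possibilities. On a needle block we count integer vectors of $\ell_1$ norm at most $n/s_n$. For any $t\in(0,1)$ there are at most $t^{-n/s_n}\big(\frac{1+t}{1-t}\big)^n$ of them. Taking $t=1/(1+s_n)$ shows that each block contributes log-cardinality at most $n\chi(s_n)$, where

$$\chi(s)=\frac{\log(1+s)}s+\log(1+2/s).$$

Since $n=(4u)^{-a}s_n^a$, the total is at most $2(4u)^{-a}\sum_ns_n^a\chi(s_n)$. The numbers $s_n$ form a geometric sequence, and $s^a\chi(s)$ decays polynomially at both $0$ and $\infty$. The total is therefore $O(u^{-a})$. By (6), the same bound holds in Hellinger distance.

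**Needles.** Let $n\ge4$ and $\Delta\le\min\{nu_n,\frac18\sqrt{n/T}\}$. Let $P_0$ be the law of the interaction when all means equal $\frac12$. Let $P_i$ be the law when arm $i$ of the $n$-th needle block is raised by $\Delta$. Write $T_i$ for the number of pulls of arm $i$, and $\hat\pi$ for the recommendation.

Some $i$ satisfies $\mathbb E_0T_i/T+P_0(\hat\pi=i)\le2/n$. For this $i$, (6) gives $D_{\rm KL}(P_0\|P_i)\le\frac16$. Hence $P_i(\hat\pi=i)\le\frac12+\sqrt{1/12}<\frac45$, and the expected suboptimality is at least $\Delta/5$.

Take $n$ to be the largest power of two that is at most $T^{a/(2-a)}$. Then $\Delta=\frac18\sqrt{n/T}$ is admissible, and the suboptimality is $\Omega(T^{-(1-a)/(2-a)})$.

**Cubes.** Let $n$ be the largest power of two that is at most $T^{a/(2+2a)}$, and put $\Delta=1/(8\sqrt T)\le u_n/n$. Draw $x$ uniformly from $\{\pm\Delta\}^n$ on the $n$-th cube block, and use the zero function on all other blocks. Identify arms outside this block with $0\in\mathbb R^n$. The suboptimality is then $\sum_i(\Delta-x_i\hat\pi_i)$.

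By (6), two parameters that differ in one coordinate give laws at KL divergence at most $\frac13$. Their total variation distance is thus at most $\frac12$. It follows that $\mathbb E[x_i\hat\pi_i]\le\Delta/2$ for each $i$. The expected suboptimality is at least $n\Delta/2=\Omega(T^{-1/(2+2a)})$.

The larger of the two bounds is $\Omega(T^{\alpha(a)-1})$.

**The case $a=1$.** Keep only the needle blocks, and give the block with $n=2^j$ the $\ell_1$ radius $\Delta_j=1/(8j^3)$. After rounding, this block has at most $(2n+1)^{\Delta_j/u}$ possibilities. The entropy is therefore $O(\sum_jj\Delta_j/u)=O(1/u)$. The needle argument with $j=\lceil\log_2T\rceil$ and $\Delta=\Delta_j$ gives suboptimality $\Omega(1/\log^3T)$.

The regret bounds follow by recommending the decision played in a uniformly random round. ∎

### C.2 Proof of Theorem 3.2

Write $\beta=\beta(a)$. Let $\varepsilon_l=2^{-l-1}$, and let $l^\star$ be the first $l\ge1$ with $\varepsilon_l\le T^{-1/(2+\beta)}$. Start with $\Pi_1=\Pi$.

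The restriction of $\mathcal F$ to any subset of $\Pi$ is convex and satisfies Assumption 1.1 with the same constants. In phase $l\le l^\star$, apply Theorem 4.2 on $\Pi_l$ with accuracy $\varepsilon_l$ and $\delta=T^{-2}$, obtaining $\hat f_l$. Then set

$$\Pi_{l+1}=\Big\{\pi\in\Pi_l:\hat f_l(\pi)\ge\sup_{\Pi_l}\hat f_l-3\varepsilon_l\Big\}.$$

After phase $l^\star$, play any surviving decision. Stop whenever $T$ rounds have been used.

Suppose that all estimates are accurate. Every decision in $\Pi_l$ that is $\varepsilon_l$-optimal within $\Pi_l$ survives, so $\sup_{\Pi_{l+1}}f^\star=\sup_\Pi f^\star$. Every survivor is $5\varepsilon_l$-optimal. Each round of phase $l$ therefore costs at most $10\varepsilon_l$. Accounting for the failure probability,

$$\mathbb E[\mathbf{Reg}]\le\sum_{l\le l^\star}\widetilde O(\varepsilon_l^{-1-\beta})+5\varepsilon_{l^\star}T+l^\star/T=\widetilde O\big(T^{(1+\beta)/(2+\beta)}\big).\qquad∎$$

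### C.3 Proof of Theorem 3.3

**Eluder dimension.** Let $(z_i,h_i)_{i\le N}$ be an eluder sequence for $K=\mathcal F-\mathcal F$ at scale $\Delta'\ge\Delta$. Apply Theorem 4.1(i) to the closure of the restriction of $K$ to these $N$ points. With $L=C\log^2(N+1)$, we obtain $h(z)=\langle\theta(h),\phi(z)\rangle$, where $|\theta(h)|\le L$ and $|\phi(z)|\le CL$. The coordinates of $\phi(z)$ beyond the $m$-th have norm at most $\tau=CLm^{1-1/a}$.

Use Lemma A.1(i) with $x_i=\phi(z_i)$ and $\lambda=\Delta'^2/L^2$. The eluder conditions give $\|\theta(h_i)\|^2_{G_{i-1}}\le2\Delta'^2$ and $|\langle\theta(h_i),x_i\rangle|>\Delta'$. Hence $\|x_i\|^2_{G_{i-1}^{-1}}>\frac12$ for every $i$.

Choose $m=\lceil(CL^2/\Delta)^{a/(1-a)}\rceil$, so that $\tau^2/\lambda\le\frac15$. The lemma gives

$$N\log\tfrac32\le m\log(1+CNL^4/\Delta^2)+N/5.$$

Thus $N\le C\Delta^{-a/(1-a)}\operatorname{polylog}(N/\Delta)$, which implies $N=\widetilde O(\Delta^{-a/(1-a)})$.

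**The DEC.** Theorem 6.1 of FKQR implies that, for finite $\Pi$, rewards in $[0,1]$, $\gamma\ge e$ and any reference model,

$$\mathsf{dec}^{\rm Sq}_\gamma(\mathcal M,\overline M)\le O(1)\cdot\inf_{\Delta>0}\Big\{\Delta+\frac{\mathfrak e(K,\Delta)\log^2\gamma}\gamma\Big\}.$$

Here the eluder dimension is understood to be at least $1$. For infinite $\Pi$, take a finite $\gamma^{-1}$-net of $\mathcal F$, and keep one $\gamma^{-1}$-optimal decision for each net element. Restricting to these decisions lowers each optimal value by at most $3/\gamma$, so the bound holds with an extra term $3/\gamma$. Now take $\Delta=\gamma^{-(1-a)}$. ∎

### C.4 Proof of Theorem 3.4

Put $\zeta=2(1-\alpha)\in(0,1]$. For a distribution $p$ on $\Pi$, write $\|\cdot\|_p$ for the norm of $L^2(p)$. In this proof, constants may depend on the assumed regret bound.

**From regret to designs.** Take an algorithm with regret $O(T^\alpha)$, and let $\hat\pi$ be its decision in a uniformly random round. Let $p$ be the law of $\hat\pi$ when all means equal $\frac12$.

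Suppose that $h\in K_0$ has $\|h\|_p\le1/(8\sqrt T)$. By Markov's inequality, $h(\hat\pi)\le1/(4\sqrt T)$ with probability at least $\frac34$ under the constant model. By (6), the laws of the interaction under the means $\frac12$ and $\frac12+h$ are within $\frac14$ in total variation. The same event therefore has probability at least $\frac12$ under $\frac12+h$. The regret bound then forces $\sup h=O(T^{\alpha-1})$. The same applies to $-h$.

Hence there is a constant $C_1$ such that every small $\delta>0$ has a distribution $p_\delta$ with

$$h\in K_0,\ \ \|h\|_{p_\delta}\le\delta\quad\Longrightarrow\quad\|h\|_\infty\le C_1\delta^\zeta.\tag{7}$$

**Orthogonal families are short.** For small $\varepsilon$, define $\delta_1$ and $\delta_2$ by $C_1\delta_1^\zeta=\varepsilon$ and $C_1\delta_2^\zeta=\delta_1/4$. Put $\nu=\frac12(p_{\delta_1}+p_{\delta_2})$.

Let $h_1,\dots,h_m\in K_0$ be orthogonal in $L^2(\nu)$, each with norm $\delta_1/2$. Some $z$ satisfies $\sum_ih_i(z)^2\ge m\delta_1^2/4$. Consider

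$$h=\frac{\sum_ih_i(z)\,h_i}{\sqrt{m\sum_ih_i(z)^2}}.$$

Its coefficients have $\ell_1$ norm at most $1$, so $h\in K_0$. Also $h(z)\ge\delta_1/2$ and $\|h\|_{p_{\delta_2}}\le2\|h\|_\nu=\delta_1/\sqrt m$. By (7), we must have $\delta_1/\sqrt m>\delta_2$. Therefore

$$m\le(\delta_1/\delta_2)^2=O\big(\varepsilon^{-2(1-\zeta)/\zeta^2}\big).$$

**Covering.** Take a maximal such family, and let $Qh=(\langle h,h_i\rangle_\nu)_{i\le m}$. By maximality, each $h\in K_0\cap\ker Q$ has $\|h\|_\nu<\delta_1/2$. By (7), it has $\|h\|_\infty\le\varepsilon$.

A volume argument covers $QK_0\subset\mathbb R^m$ by at most $(1+2/\varepsilon)^m$ translates of $\varepsilon QK_0$ centered in $QK_0$. Fix a preimage in $K_0$ of each center. For each $h\in K_0$ there are such a preimage $h_0$ and some $h'\in K_0$ with

$$h-h_0-\varepsilon h'\in3K_0\cap\ker Q.$$

Hence $\|h-h_0\|_\infty\le4\varepsilon$, and $\log N(\mathcal F,4\varepsilon)\le m\log(1+2/\varepsilon)$. Finally, $2(1-\zeta)/\zeta^2=\frac{2\alpha-1}{2(1-\alpha)^2}$. ∎

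## Appendix D: Proof of Corollary 5.1

**Online access.** We use the following guarantee of Jin, Liu and Miryoosefi (2021). Suppose that the classes are realizable and complete, and that $d\ge\max_h\mathfrak e(\mathcal F_h-\mathcal F_h,\varepsilon/H)$. Then their algorithm GOLF returns an $O(\varepsilon)$-optimal policy with probability at least $\frac12$ after

$$\widetilde O\Big(\frac{H^2d}{\varepsilon^2}\Big(1+\sum_h\log N\big(\mathcal F_h,\tfrac{\varepsilon^2}{2H^2d}\big)\Big)\Big)$$

episodes. Theorem 3.3 gives $d=\widetilde O((H/\varepsilon)^{a/(1-a)})$. The number of episodes is therefore $\widetilde O\big(H(H/\varepsilon)^{(1+a)(2-a)/(1-a)}\big)$.

**Generative model.** Put $\hat f_{H+1}=0$ and proceed backward in $h$. A query at a state–action pair returns a reward $r$ and a next state $s'$. The value $\frac12(r+\max_{a'}\hat f_{h+1}(s',a'))$ lies in $[0,1]$. Its mean, as a function of the pair, is $\frac12\mathcal T_h\hat f_{h+1}\in\frac12\mathcal F_h$.

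Apply Theorem 4.2 with fresh queries, accuracy $\varepsilon/(4H)$ and confidence $\delta/H$. This gives $\hat f_h\in\mathcal F_h$ with $\|\hat f_h-\mathcal T_h\hat f_{h+1}\|_\infty\le\varepsilon/(2H)$. Telescope the Bellman residuals along the optimal policy and along the greedy policy for $\hat f$. This shows that the greedy policy loses at most $2\sum_h\|\hat f_h-\mathcal T_h\hat f_{h+1}\|_\infty\le\varepsilon$.

**Lower bounds.** Embed the bandit of Theorem 3.1 in a two-step MDP. Action $\pi$ leads with probability $f^\star(\pi)$ to a state with reward $1$, and otherwise to a state with reward $0$. Take $\mathcal F_1=\mathcal F$, and let $\mathcal F_2$ contain only the known second-step reward. These classes are convex and complete. An episode, or a call to the generative model, reveals at most one pull of the bandit.

A learner with constant success probability can be repeated $O(\log(1/\varepsilon))$ times, and its outputs compared using $\widetilde O(\varepsilon^{-2})$ further pulls. This yields expected suboptimality $O(\varepsilon)$. Theorem 3.1 then gives both lower bounds. ∎
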